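# On the Irreducibility of Private Regression to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kim and Tewari obtained private regression learners by discretizing a real-valued class and calling a private classifier. We ask whether private regression can always be obtained from classification when the reduction may be randomized and adaptive, and may call a learner for any class of bounded VC dimension. The answer is no. First, we give an explicit convex class that is online learnable and privately learnable from polynomially many samples, yet on which no such reduction beats a constant predictor. A variant defeats reductions that combine any fixed number of regression examples into one classification example. The learner rests on a new sufficient condition for private regression. Second, we determine the growth rate at which discretization breaks down. It always works when the sequential fat-shattering dimension at scale $\gamma$ is $\log_2(1/\gamma)-\omega(1)$. It can fail completely, even with randomization, at every rate $\omega(\log(1/\gamma))$.

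## 1 Introduction

For binary classes, one parameter governs both online learning and differentially private (DP) learning: each is possible exactly when the Littlestone dimension is finite [2, 9]. Jung, Kim and Tewari [16] extended this equivalence to finitely many labels, and showed that private regression implies online regression. To construct private regression learners, they rounded the labels and solved the resulting classification problem. This gave four sufficient conditions for private learnability.

Rounding on a fixed grid can destroy learnability, as they observed. However, it is only the simplest way to use a classifier. One can choose the discretization at random, pass to random features, reweight or relabel the examples, and boost. All of these inherit their privacy from the classifier. If some combination of them always worked, private regression would be a consequence of private classification.

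We show that no combination always works. The example is easy to state. An instance is a polynomial $x$ of degree less than $2n$ over a large finite field. A hypothesis is given by $n$ distinct points $(a_i,b_i)$ in the plane, and its value is the fraction of them that lie on the curve:
$$f(x)=\frac1n\,\big|\{i : x(a_i)=b_i\}\big| .$$
This class is online and privately learnable, with bounds independent of $n$ and of the field. Nevertheless, it has realizable distributions that look like pure label noise to every class of VC dimension at most $\log_2 n-2$.

### 1.1 Related works

Golowich [14] proved that a real-valued class is privately learnable if $\liminf_{\gamma\to0}\gamma\,\mathrm{sfat}_\gamma=0$, where $\mathrm{sfat}$ is the sequential fat-shattering dimension. Beimel, Nissim and Stemmer [5] characterized pure private classification by randomly chosen finite classes. A natural analogue for approximately private regression would use randomly chosen Littlestone classes. Our results refute that analogue.

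The closest lower bounds concern completions of partial concept classes. Alon, Hanneke, Holzman and Moran [1] found a learnable partial class with no completion of finite VC dimension. Moran, Shlimovich and Yan [21] gave a simpler example, which is online learnable but not privately learnable. Completions of large-margin halfspaces have unbounded Littlestone dimension [7, 22] and unbounded VC dimension [8].

The results on halfspaces exclude a fixed discretization of linear regression in Hilbert space. A random projection gets around them, however, so they do not exclude reductions. To our knowledge, no privately learnable regression class was previously known to resist even a randomized discretization.

Our model of a reduction extends statistical queries [17] and their multi-example version [12]. A single query may estimate the means of an entire VC class.

### 1.2 Main results and techniques

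- In Section 3, we define reductions from regression to classification and relate them to discretization.

- In Section 4, we show that a convex class associated with any *thin* set system is online and privately learnable (Theorems 7 and 8). The learner combines private Frank–Wolfe iteration [23] with a thresholded exponential mechanism [10, 20]. The new point is that privacy requires a bound only on the total weight of the competing candidates, and thinness supplies one.

- In Section 5, we prove the main result: some of these classes admit no reduction to classification (Theorem 10 and Corollary 11). We plant the hidden points one at a time and show that a VC class has vanishing advantage at each step. The proof combines the regularity of VC classes [15, 19] with a box-counting argument in the style of Erdős [11].

- In Section 6, we locate the growth threshold for discretization at $\log(1/\gamma)$, up to an arbitrarily slowly growing factor (Theorem 16).

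## 2 Preliminaries

Domains $\mathcal X$ are countable and $\mathcal Y=[-1,1]$. We write $\mathbb I$ for an indicator. Distances between distributions are in total variation unless stated otherwise.

### 2.1 PAC learning

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $\mathrm{loss}_{\mathcal D}(h)=\mathbb E|h(x)-y|$. The distribution is *realizable* by $\mathcal F$ if some $f\in\mathcal F$ has loss zero. An *agnostic $(\alpha,\beta)$-learner* outputs, for every $\mathcal D$ and with probability at least $1-\beta$, a hypothesis of loss at most $\inf_{f\in\mathcal F}\mathrm{loss}_{\mathcal D}(f)+\alpha$. Learners may be improper.

The *pseudo-dimension* of a class is the VC dimension of the functions $(x,s)\mapsto\mathbb I(f(x)>s)$. For binary classes it equals the VC dimension.

**Lemma 1 (Haussler [15]; Assouad [3]).**

1. For every $d$ there is $C_d$ such that the following holds. For every distribution $\nu$ and $\eta\in(0,1)$, a $[-1,1]$-valued class of pseudo-dimension at most $d$ contains an $\eta$-cover of itself in $L_1(\nu)$ of size at most $C_d\eta^{-d}$.
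2. If $k=2^{d+1}$ functions in a binary class jointly take all $2^k$ patterns of values, then the class has VC dimension greater than $d$.

### 2.2 Differential privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all samples $S,S'$ differing in one example. Both parameters add under adaptive composition.

**Lemma 2 (Privacy implies generalization [4]).** Let $\epsilon\in(0,1/3)$, $\delta\in(0,\epsilon/4)$ and $m\ge\epsilon^{-2}\log_2(4\epsilon/\delta)$. Suppose an $(\epsilon,\delta)$-DP algorithm maps $m$ i.i.d. examples to a $[0,2]$-valued function of an example. Except with probability $\delta/\epsilon$, the empirical and population means of this function differ by at most $36\epsilon$.

### 2.3 Online learning

A tree of depth $T$ assigns an instance $x_t$ and a witness $s_t$ to every sign sequence $\xi_1,\dots,\xi_{t-1}$ with $t\le T$. The class $\mathcal F$ *$\gamma$-shatters* the tree if, for each $\xi\in\{\pm1\}^T$, some $f\in\mathcal F$ satisfies $\xi_t(f(x_t)-s_t)\ge\gamma/2$ for all $t$. The largest such depth is $\mathrm{sfat}_\gamma(\mathcal F)$. Online learnability is equivalent to its finiteness at every scale [24]. We take $\gamma\le1$ throughout.

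For a class with finitely many values, the Littlestone dimension is defined in the same way, except that the two edges at a node prescribe two distinct exact values [13, 18].

## 3 Reductions from regression to classification

A reduction transforms regression examples into classification examples and passes them to a learner. We grant it more than a learner would return: it receives an estimate of the error of every classifier in the class.

**Definition 3 (Classification query).** A query of *arity* $r$ and *dimension* $d$ is a family $\mathcal Q$ of measurable functions
$$g:(\mathcal X\times\mathcal Y)^r\times[0,1]\to\{0,1\}$$
such that $\{g(\cdot,u):g\in\mathcal Q\}$ has VC dimension at most $d$ for every $u$. Let $\mathcal D(g)$ be the mean of $g$ on $r$ independent examples from $\mathcal D$ and an independent uniform $u$. A *$\tau$-answer* is a list $(v_g)_{g\in\mathcal Q}$ with $|v_g-\mathcal D(g)|\le\tau$ for all $g$. We write
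$$\|\mathcal D-\mathcal D'\|_{\mathcal Q}=\sup_{g\in\mathcal Q}|\mathcal D(g)-\mathcal D'(g)|.$$

**Definition 4 (Reduction).** An *$(r,d,\tau,T)$-reduction* is a randomized procedure that adaptively asks $T$ queries of arity $r$ and dimension $d$, receives $\tau$-answers, and outputs $h:\mathcal X\to\mathcal Y$. It has unlimited computation and no other access to $\mathcal D$.

A class $\mathcal F$ *reduces to classification with arity $r$* if the following holds for every $\alpha>0$. There are finite $d,T$, a tolerance $\tau>0$, and an $(r,d,\tau,T)$-reduction that achieves loss at most $\alpha$ with probability at least $1/2$, for every realizable distribution and every way of giving $\tau$-answers.

A black-box call to a learner for a VC class is simulated by querying its zero-one losses and choosing a near minimizer. The same applies to learnable classes with finitely many labels. The variable $u$ allows random labels and rejection sampling, and adaptivity allows boosting. Arity two allows pairwise comparisons. Restricting access to the data in this way is what lets a reduction inherit privacy from its classifiers. We do not require the queried classes to be privately learnable, which only strengthens the lower bound.

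**Definition 5 (Randomized discretization).** A randomized discretization of $\mathcal F$ at accuracy $\alpha$ is a random class $\mathcal G\subset\mathcal Y^{\mathcal X}$, of uniformly bounded pseudo-dimension, such that
$$\mathbb E\inf_{h\in\mathcal G}\mathrm{loss}_{\mathcal D}(h)\le\alpha$$
for every realizable $\mathcal D$.

Classes with finitely many values and finite Littlestone dimension have finite pseudo-dimension. Definition 5 therefore covers all four sufficient conditions of [16]. It also covers norm-bounded kernel predictors, through random projections.

A randomized discretization gives a reduction with one query of arity one, namely
$$\{\mathbb I(|h(x)-y|>2u):h\in\mathcal G\}.$$
This query has bounded dimension, and its means are half the losses. By Markov's inequality, a near minimizer has loss at most $2\alpha+5\tau$ with probability at least $1/2$.

## 4 Thin set systems are online and privately learnable

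A *set system* consists of a domain $\mathcal X$, a countable set $P$ of points, and a finite subset of $P$ for each instance. We write $p\in x$ when $p$ belongs to the subset associated with $x$.

**Definition 6 (Thin system).** Let $r,\Lambda\ge1$. A set system with positive point weights $(w_p)$ is *$(r,\Lambda)$-thin* if the points common to any $r+1$ distinct instances have total weight at most $\Lambda$. Its regression class consists of the functions
$$f_\theta(x)=\sum_{p\in x}\theta_p,\qquad 0\le\theta_p\le w_p,\quad\sum_p\theta_p\le1 .$$

This class is convex and $[0,1]$-valued. A single instance may have arbitrarily large weight. A disjoint union of $(r,\Lambda)$-thin systems is again $(r,\Lambda)$-thin.

**Theorem 7 (Online learnability).** The class $\mathcal F$ of an $(r,\Lambda)$-thin system satisfies
$$\mathrm{sfat}_\gamma(\mathcal F)=O\!\left(\frac{r\log(2r/\gamma)+\log\Lambda}{\gamma^2}\right).$$

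**Theorem 8 (Private learnability).** For all $\alpha,\beta,\epsilon,\delta\in(0,1)$, the same class has an $(\epsilon,\delta)$-DP agnostic $(\alpha,\beta)$-learner with sample size
$$\widetilde O\!\left(\frac{r^4\log(2\Lambda/\beta\delta)}{\alpha^6\min(\alpha,\epsilon)}\right).$$

Both proofs are in Appendix A. Here we present the selection step that drives the private learner. Its input is $m$ pairs $(x_i,s_i)$ with $s_i\in[-1,1]$. It seeks a function $b$ with large correlation
$$\mathrm{corr}(b)=\frac1m\sum_i s_i\,b(x_i).$$

**Algorithm 1 (Select, with parameters $a,\delta_0\in(0,1)$).**

1. Set $\kappa=a/r$, $W=3\Lambda m^{r+1}$ and $\lambda=(2/a)\ln(W/\delta_0)$.
2. For each instance $x$, set $\sigma_x=\frac1m\sum_{i:x_i=x}s_i$.
3. Form the candidates in the table below. Call a candidate *active* if its score exceeds $a$.
4. Choose an active candidate with probability proportional to $\text{weight}\cdot e^{\lambda\cdot\text{score}}$, and output its function.

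| Candidate | Function | Weight | Score |
|---|---|---|---|
| point $p$ | $\mathbb I(p\in\cdot)$ | $w_p$ | $\sum_{x\ni p}\min(\sigma_x,\kappa)$ |
| instance $x$ | $\kappa^{-1}\mathbb I(\cdot=x)$ | $1$ | $\sigma_x/\kappa$ |
| default | $0$ | $1$ | $2a$ |

**Lemma 9 (Private selection).** Suppose $\Delta:=2/(\kappa m)\le a/2$. Then Select is $(2\lambda\Delta+\delta_0,\delta_0)$-DP. For every $f\in\mathcal F$, its output satisfies $\mathrm{corr}(b)\ge\mathrm{corr}(f)-3a$ with probability at least $1-\delta_0$.

*Proof.* A point lying in at most $r$ distinct sample instances has score at most $r\kappa=a$. By thinness, the active points have total weight at most $\Lambda m^{r+1}$. Every active instance occurs in the sample. Thus the active candidates have total weight at most $W$.

Let $Z$ and $Z'$ be the normalizing constants for two neighboring inputs. The default candidate gives $Z,Z'\ge e^{2a\lambda}$. Since $\sum_x|\sigma_x-\sigma'_x|\le2/m$, every score changes by at most $\Delta$.

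A candidate that is active for only one input has score at most $3a/2$ there. Such candidates contribute at most $We^{3a\lambda/2}=\delta_0e^{2a\lambda}$ to that input's normalizer. They are therefore chosen with probability at most $\delta_0$, and
$$Z'\le(e^{\lambda\Delta}+\delta_0)Z\le e^{\lambda\Delta+\delta_0}Z .$$
For a candidate active on both inputs, the ratio of its two probabilities is at most $e^{\lambda\Delta}Z'/Z$. This proves privacy.

For accuracy, we claim that $Z\ge e^{\lambda\,\mathrm{corr}(f)}$ for $f=f_\theta$. If some $\sigma_x$ exceeds $\kappa$, that instance has score above $1\ge\mathrm{corr}(f)$, and the claim follows. Otherwise every point's score equals its correlation, and Jensen's inequality gives
$$e^{\lambda\,\mathrm{corr}(f)}\le\sum_p\theta_pe^{\lambda\,\mathrm{score}(p)}+1-\sum_p\theta_p\le\sum_{p\text{ active}}w_pe^{\lambda\,\mathrm{score}(p)}+e^{\lambda a}\le Z .$$
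Hence the chosen score is below $\mathrm{corr}(f)-a$ with probability at most $We^{-\lambda a}\le\delta_0$. Every candidate's correlation is at least its score minus $2a$. ∎

## 5 Private learnability does not imply reducibility to classification

We can now state the main result.

**Theorem 10 (Irreducibility).** For every $r\ge1$ there is an $(r,24r^2)$-thin system whose class $\mathcal F_r$ has the following property. For every $(r,d,\tau,T)$-reduction and every $\omega>0$, there are a realizable distribution $\mathcal D$ and a way of giving $\tau$-answers such that
$$\mathbb P\big(\mathrm{loss}_{\mathcal D}(h)\ge\tfrac12-\omega\big)\ge1-\omega .$$
For $r=1$, the instances are graphs of polynomials over finite fields.

The constant $1/2$ has loss at most $1/2$ on every realizable distribution. Thus reductions gain nothing on $\mathcal F_r$, although it is online and privately learnable by Theorems 7 and 8.

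**Corollary 11 (One class for all arities).** There is an online learnable class, privately learnable with sample size polynomial in $1/\alpha$, $1/\epsilon$ and $\log(1/\beta\delta)$, that does not reduce to classification with any arity.

### 5.1 Thin designs

For a finite set system, let $\nu$ be uniform on instances and $\mu$ uniform on points. Let $\mu_x$ be uniform on the points of $x$. For a tuple $\mathbf p$ of points, let $\nu_{\mathbf p}$ be uniform on the instances containing all of them. When the relevant set is empty, use $\mu$ or $\nu$ instead.

**Definition 12 (Design).** The system is a *$(t,\zeta)$-design* if, for every $j\le t$, the following two laws of $(\mathbf p,x)$ are within distance $\zeta$:

- draw $x\sim\nu$, and then $\mathbf p\sim\mu_x^j$;
- draw $\mathbf p\sim\mu^j$, and then $x\sim\nu_{\mathbf p}$.

We regard $\mathcal X^s$ as a set system by associating with each tuple the intersection of its $s$ sets.

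**Lemma 13 (Existence of thin designs).** For all $r,n\ge1$ and $\zeta>0$, there is a finite set system with the following properties.

1. With all weights equal to $1/n$, it is $(r,24r^2)$-thin.
2. For $1\le s\le r$, the system $\mathcal X^s$ is a $(2n,\zeta)$-design.
3. Independent $p\sim\mu$ and $x\sim\nu$ satisfy $p\in x$ with probability at most $\zeta$. With probability at least $1-\zeta$, the points of $\mathbf p\sim\mu^n$ are distinct and lie in a common instance.

*Proof for $r=1$.* Take $P=\mathbb F_q^2$, and let the instances be the graphs of polynomials of degree less than $2n$. Two distinct graphs share fewer than $2n$ points, so the system is $(1,2)$-thin.

In both experiments of Definition 12, the first coordinates of the points are independent and uniform. Conditioned on their being distinct, the experiments coincide by interpolation. A repetition has probability at most $2n^2/q$. Also, $p\in x$ has probability $1/q$. Any sufficiently large $q$ works. ∎

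For $r\ge2$ we use a random system; see Appendix B.

### 5.2 Planted points are invisible to VC classes

The next lemma is the key step. Its error tends to zero while $k$ stays fixed. An error of order $k^{-1/2}$ would not suffice, because we will sum the error over $n\ge k$ steps.

**Lemma 14 (One planted point).** For every integer $D\ge0$ and $\omega>0$ there is $\zeta>0$ such that the following holds, with $k=2^{D+1}$.

Let $\mu$ and $(\mu_x)_{x\in\mathcal X}$ be any distributions on a finite set $P$, and let $\nu$ be any distribution on a finite set $\mathcal X$. Draw $x\sim\nu$ and then $c_1,\dots,c_k$ independently from $\mu_x$. Suppose the law of $(c_1,\dots,c_k)$ is within $\zeta$ of $\mu^k$. If $M:P\times\mathcal X\to\{0,1\}$ and the class $\{M(c,\cdot):c\in P\}$ has VC dimension at most $D$, then
$$\big|\mathbb E\,M(c_1,x)-\mathbb E_{\mu\times\nu}M\big|\le\omega .$$

*Proof.* Let $\pi$ be the law of $(c_1,x)$, let $\pi_0=\mu\times\nu$, and fix $\eta\in(0,1)$. By Lemma 1, we can partition $P$ into $K\le C_D\eta^{-D}$ cells and choose binary functions $h_1,\dots,h_K$ such that
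$$\nu\big(M(c,\cdot)\ne h_{i(c)}\big)\le\eta\quad\text{for all }c,$$
where $i(c)$ is the cell of $c$. Put $H(c,x)=h_{i(c)}(x)$. Then $\pi_0(M\ne H)\le\eta$.

*The cell is almost independent of $x$.* For $A\subset P$, the hypothesis gives $\mathbb E\mu_x(A)\ge\mu(A)-\zeta$ and $\mathbb E\mu_x(A)^2\le\mu(A)^2+\zeta$. Hence
$$\mathbb E\big(\mu_x(A)-\mu(A)\big)^2\le3\zeta .$$
Summing over cells, the laws of $(i(c),x)$ under $\pi$ and $\pi_0$ are within $K\sqrt\zeta$. With $\beta=\pi(M\ne H)$, we obtain
$$|\mathbb E_\pi M-\mathbb E_{\pi_0}M|\le\beta+\eta+K\sqrt\zeta .\tag{1}$$
It remains to bound $\beta$.

*Disagreements fill a box.* Choose $b\in\{0,1\}$ such that $E=\{H=b,\ M=1-b\}$ has $\pi(E)\ge\beta/2$. By conditional independence and Jensen's inequality, all $k$ pairs $(c_j,x)$ lie in $E$ with probability at least $(\beta/2)^k$.

Let $R_{\mathbf c}$ be the conditional law of $x$ given $\mathbf c=(c_1,\dots,c_k)$, chosen arbitrarily where undefined. Drawing $\mathbf c\sim\mu^k$ and $x\sim R_{\mathbf c}$ changes the joint law by at most $\zeta$. Therefore the function
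$$\varphi(\mathbf c)=R_{\mathbf c}\{x:(c_j,x)\in E\text{ for all }j\}$$
satisfies $\mathbb E_{\mu^k}\varphi\ge(\beta/2)^k-\zeta$.

Draw cells $i_1,\dots,i_k$ independently according to their $\mu$-masses. Within cell $i_j$, draw $c_j^0$ and $c_j^1$ independently from $\mu$ conditioned on that cell. For each $\sigma\in\{0,1\}^k$, put $\mathbf c^\sigma=(c_j^{\sigma_j})_{j\le k}$ and independently draw $x^\sigma\sim R_{\mathbf c^\sigma}$.

Let $G$ be the event that $(c_j^{\sigma_j},x^\sigma)\in E$ for all $j$ and $\sigma$. Conditioned on the cells, apply Cauchy–Schwarz once in each coordinate. Then apply Jensen's inequality over the cells. This gives
$$\mathbb P(G)=\mathbb E\prod_\sigma\varphi(\mathbf c^\sigma)\ge\big(\mathbb E_{\mu^k}\varphi\big)^{2^k}.\tag{2}$$

*Such a box would give a shattered set.* Call $(c_j^{1-\sigma_j},x^\sigma)$ a *crossed pair*. The law of $(i_j,x^\sigma)$ is within $\zeta+K\sqrt\zeta$ of the law of $(i(c),x)$ under $\pi_0$. Given $(i_j,x^\sigma)$, the point $c_j^{1-\sigma_j}$ has law $\mu$ conditioned on cell $i_j$, exactly as under $\pi_0$. So each crossed pair has $M\ne H$ with probability at most $\eta+\zeta+K\sqrt\zeta$.

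Suppose $G$ holds and $M=H$ on every crossed pair. If $\sigma_j=1$, then $M(c_j^1,x^\sigma)=1-b$. If $\sigma_j=0$, then
$$M(c_j^1,x^\sigma)=H(c_j^1,x^\sigma)=H(c_j^0,x^\sigma)=b .$$
The $k$ functions $M(c_j^1,\cdot)$ would then take all $2^k$ patterns, contradicting Lemma 1. Thus $G$ forces a disagreement on some crossed pair. By (2) and a union bound,
$$\max\big\{(\beta/2)^k-\zeta,\ 0\big\}^{2^k}\le k2^k\big(\eta+\zeta+K\sqrt\zeta\big).$$
Choosing first $\eta$ and then $\zeta$ small, in terms of $D$ and $\omega$ only, makes the right side of (1) at most $\omega$. ∎

**Proposition 15 (Many planted points).** For every $n\ge4$ and $\omega>0$ there is $\zeta>0$ such that the following holds. In every $(2n,\zeta)$-design, every class $\mathcal H\subset\{0,1\}^{\mathcal X}$ of VC dimension at most $\log_2n-2$ satisfies
$$\mathbb E_{\mathbf p\sim\mu^n}\ \max_{g\in\mathcal H}\big|\mathbb E_{\nu_{\mathbf p}}g-\mathbb E_\nu g\big|\le\omega .$$

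*Proof.* Choose a maximizer $g_{\mathbf p}$ for each $\mathbf p$. We bound the contribution of the positive differences; the negative ones are handled identically. Set $M(\mathbf p,\cdot)=g_{\mathbf p}$ when the difference is positive, and $M(\mathbf p,\cdot)=0$ otherwise. Adding one function raises VC dimension by at most one. These functions therefore have VC dimension at most $D=\lfloor\log_2n\rfloor-1$, and $k=2^{D+1}\le n$.

Let $e_j$ be the mean of $M(\mathbf p,x)$ when $x\sim\nu$, the first $j$ points are drawn from $\mu_x$, and the rest from $\mu$. By the design property, the contribution we want is within $\zeta$ of $e_n-e_0$.

To compare $e_j$ with $e_{j-1}$, condition on the tuple $Z$ of all points except $p_j$. The pair $(Z,x)$ has the same law in both experiments. Draw $k$ further points from $\mu_x$. Since $j-1+k\le2n$, these points together with $Z$ are within $\zeta$ of uniform. So is $Z$ alone. Hence their conditional law given $Z$ is, on average, within $2\zeta$ of $\mu^k$.

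Let $\zeta_0$ be the constant of Lemma 14 for $D$ and error $\omega/(4n)$. Outside an event of probability $2\zeta/\zeta_0$, the lemma applies to the conditional law of $x$ given $Z$, with $M$ viewed as a function of $(p_j,x)$. Therefore
$$|e_j-e_{j-1}|\le\frac{\omega}{4n}+\frac{2\zeta}{\zeta_0}.$$
The two contributions total at most $\omega/2+4n\zeta/\zeta_0+2\zeta$, which is at most $\omega$ for small $\zeta$. ∎

The dimension bound is optimal up to an additive constant. In the polynomial system, the functions $\mathbb I(p\in\cdot)$ distinguish $\nu_{\mathbf p}$ from $\nu$. If they shatter $v\ge2$ curves, then two of the curves share at least $2^{v-2}$ points, so $v<\log_2n+3$.

### 5.3 Proof of the main result

*Proof of Theorem 10.* For each $n\ge4$, take the system of Lemma 13 with weights $1/n$. Choose its $\zeta$ small enough that Proposition 15 holds with error $2^{-n-1}$ and that $r(n+1)\zeta\le2^{-n-1}$. Let $\mathcal F_r$ be the class of the disjoint union of these systems.

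Work in the $n$-th system. For $\mathbf p\sim\mu^n$, let $f_{\mathbf p}\in\mathcal F_r$ put coefficient $1/n$ on each point occurring in $\mathbf p$. Define three distributions.

- Under $\mathcal D_{\mathbf p}$, we draw $x\sim\frac12(\nu_{\mathbf p}+\nu)$ and set $y=f_{\mathbf p}(x)$. This distribution is realizable.
- Under $\mathcal D'_{\mathbf p}$, the label is a fair bit. We draw $x\sim\nu_{\mathbf p}$ if $y=1$, and $x\sim\nu$ if $y=0$.
- Under $\mathcal D_0$, the label is a fair bit independent of $x\sim\nu$.

By property 3 of Lemma 13, the expected distance between $\mathcal D_{\mathbf p}$ and $\mathcal D'_{\mathbf p}$ is at most $(n+1)\zeta$. For their $r$-fold products it is at most $2^{-n-1}$.

Let $\mathcal Q$ have arity $r$ and dimension at most $\log_2n-2$. To compare $\mathcal D'_{\mathbf p}$ with $\mathcal D_0$, condition on $u$, the $r$ labels, and the instances labeled zero. These variables have the same law under both distributions, and that law does not depend on $\mathbf p$. The remaining $s\le r$ instances have law $\nu_{\mathbf p}^s$ in one case and $\nu^s$ in the other. If $s=0$ there is no difference. Otherwise Proposition 15 applies to the design $\mathcal X^s$. Averaging gives
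$$\mathbb E_{\mathbf p}\|\mathcal D_{\mathbf p}-\mathcal D_0\|_{\mathcal Q}\le2^{-n}.\tag{3}$$

Now fix a reduction and choose $n$ with $\log_2n-2\ge\max(d,1)$. Run the reduction with the exact answers for $\mathcal D_0$. Its queries $\mathcal Q_1,\dots,\mathcal Q_T$ and its output $h$ are independent of $\mathbf p$. Consider also the query
$$\mathcal Q_*=\{\mathbb I(|h(x_1)-y_1|>t):0\le t\le2\},$$
which has dimension at most one. By (3) and Markov's inequality, with probability at least $1-2^{-n}(T/\tau+2/\omega)$ over $\mathbf p$ and the reduction's randomness,
$$\|\mathcal D_{\mathbf p}-\mathcal D_0\|_{\mathcal Q_i}\le\tau\ \text{ for all }i,\qquad\|\mathcal D_{\mathbf p}-\mathcal D_0\|_{\mathcal Q_*}\le\omega/2 .\tag{4}$$
For large $n$, some fixed $\mathbf p$ therefore satisfies (4) with probability at least $1-\omega$.

On $\mathcal D_{\mathbf p}$, answer with the values for $\mathcal D_0$ whenever they form a $\tau$-answer, and answer exactly otherwise. Under (4), the reduction outputs the same $h$. Integrating over $t$, and using $|h(x)|+|h(x)-1|\ge1$, we get
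$$\mathrm{loss}_{\mathcal D_{\mathbf p}}(h)\ge\mathrm{loss}_{\mathcal D_0}(h)-\omega\ge\tfrac12-\omega .\qquad∎$$

*Proof of Corollary 11.* On the disjoint union of the domains, let $\mathcal F_\infty$ consist of all $f/r$ with $r\ge1$ and $f\in\mathcal F_r$, extended by zero. After rescaling labels, Theorem 10 excludes a reduction of arity $r$ at accuracy $1/(4r)$.

Given $R$, keep the sets of the components $r\le R$ and assign the empty set to every other instance. This system is $(R,24R^2)$-thin. Every member of $\mathcal F_\infty$ is uniformly within $1/R$ of a member of its class $\mathcal F'$. Taking $R\ge4/\gamma$ gives $\mathrm{sfat}_\gamma(\mathcal F_\infty)\le\mathrm{sfat}_{\gamma/2}(\mathcal F')<\infty$. Taking $R=\lceil2/\alpha\rceil$ and applying Theorem 8 at accuracy $\alpha/2$ gives the private learner. ∎

## 6 Discretization stops at logarithmic growth

Theorem 10 already gives a privately learnable class with no nontrivial randomized discretization. For this narrower kind of reduction, failure begins at a much lower growth rate. The threshold is essentially the dimension of the class of constant functions, which is $\log_2(1/\gamma)+O(1)$.

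**Theorem 16 (Growth threshold for discretization).**

1. Suppose $\liminf_{\gamma\to0}\gamma\,2^{\mathrm{sfat}_\gamma(\mathcal F)}=0$. Then $\mathcal F$ can be uniformly approximated, to any accuracy, by a class with finitely many values and finite Littlestone dimension.
2. Let $\psi:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a class with
$$\mathrm{sfat}_\gamma(\mathcal F)=O\big(\psi(1/\gamma)\log(2/\gamma)\big)$$
that has no randomized discretization at any accuracy $\alpha<1$.

Accuracy $1$ is achieved by the zero function. For slowly growing $\psi$, the class in part 2 is privately learnable by Golowich's theorem [14]. That theorem therefore cannot be recovered through any randomized discretization.

Here is the construction. For each $N\ge2$, let $k_N=\lceil\psi(N/16)\log_2N\rceil$. Let $\mathbb F$ be the field of size $2^{k_N}$, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Hypotheses $(a,s)$ and instances $(b,t)$ both lie in $\mathbb F^N\times\mathbb F^{N(N-1)}$. Call them *incident* if
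$$s_{il}+t_{il}=a_ib_l\quad\text{for all }i\ne l .$$
Set $f_{a,s}(b,t)=\frac1N\sum_i\chi(a_ib_i)$ on incident instances, and zero elsewhere. The class is the union over $N$, on disjoint domains.

Two incident instances reveal all but one coordinate of $a$, which keeps the dimension small. At the same time, each pair $(a_j,b_j)$ can vary freely, which permits another hybrid argument. The proof is in Appendix C.

## 7 Discussion

Private regression contains learnable problems that black-box classification cannot solve. This holds for a convex class defined by polynomial interpolation, and a variant resists reductions of every fixed arity. A general theory of private regression must therefore use more than the equivalence for classification.

The lower bound concerns procedures that see the data only through classification queries and must work for all valid answers. It does not decide whether online learnability implies private learnability in regression. It does show that no such reduction can establish that implication.

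Three questions arise. First, what growth of $\mathrm{sfat}_\gamma$ guarantees an adaptive reduction? Our results place the threshold between $\log(1/\gamma)$ and $\gamma^{-2}\log(1/\gamma)$. Second, does every globally stable regression class, in the sense of [9], reduce to classification with arity one? Finally, our proof takes the field size to be very large as a function of $n$, and it would be useful to know how small it can be.

## A Section 4 details

### A.1 Proof of Theorem 7

As in [6], we index predictors by a few distinguished times. Fix a $\gamma$-shattered tree of depth $T$ and follow a uniformly random path $\xi$. For $J\subset\{1,\dots,T\}$, put
$$v^J_t=\mathbb I\big(x_t\in\{x_s:s\in J,\ s\le t\}\big).$$
This depends only on $\xi_1,\dots,\xi_{t-1}$.

Fix $\lambda>0$. For $|J|\le r$, define $Y_J=\exp(\lambda\sum_t\xi_tv_t^J)$. For $|J|=r+1$, let $t_*=\max J$. Let $I_J=\bigcap_{s\in J}x_s$ if these instances are distinct, and let $I_J$ be empty otherwise. Define
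$$Y_J=\exp\Big(\lambda\sum_{t<t_*}\xi_tv_t^J\Big)\sum_{p\in I_J}w_p\exp\Big(\lambda\sum_{t\ge t_*}\xi_t\,\mathbb I(p\in x_t)\Big).$$
The set $I_J$ is determined before $\xi_{t_*}$ is drawn, and it has weight at most $\Lambda$. Taking conditional expectations from the last round backwards gives $\mathbb EY_J\le\Lambda e^{\lambda^2T/2}$ in both cases.

For a point $p$, let $J(p)$ be the first $r+1$ times at which a previously unseen instance contains $p$, or all such times if there are fewer. If $|J(p)|\le r$, then $\mathbb I(p\in x_t)=v_t^{J(p)}$ for all $t$. Otherwise this identity holds before $\max J(p)$, and $p\in I_{J(p)}$.

Apply Jensen's inequality to the coefficients $\theta_p$, assigning the leftover mass $1-\sum_p\theta_p$ to $J=\emptyset$. For every admissible $\theta$,
$$\exp\Big(\lambda\sum_t\xi_tf_\theta(x_t)\Big)\le\sum_{|J|\le r+1}Y_J .$$
There are at most $(T+1)^{r+1}$ terms. The witnesses satisfy $\mathbb E\,\xi_ts_t=0$, so shattering gives
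$$\frac{T\gamma}2\le\mathbb E\sup_\theta\sum_t\xi_tf_\theta(x_t)\le\frac{\ln\big(\Lambda(T+1)^{r+1}\big)}\lambda+\frac{\lambda T}2 .$$
With $\lambda=\gamma/2$, we obtain $T\le8\gamma^{-2}\ln(\Lambda(T+1)^{r+1})$. This implies the stated bound. ∎

### A.2 Proof of Theorem 8

Set
$$a=\frac\alpha{43},\qquad\kappa=\frac ar,\qquad\eta=a^2\kappa^2,\qquad T=\lceil\eta^{-1}\ln(1/a)\rceil,$$
$$\epsilon'=\min(\epsilon,a),\qquad\delta'=\min(\delta,\beta\epsilon'/5),\qquad\delta_0=\delta'/T .$$
With $\lambda$ and $\Delta$ as in Algorithm 1 and Lemma 9, choose $m$ so that
$$2\lambda\Delta T\le\epsilon'/2,\qquad m\ge(\epsilon')^{-2}\log_2(4\epsilon'/\delta'),\qquad m\ge2a^{-2}\ln(5/\beta).$$
Since $\lambda$ is logarithmic in $m$, a sample of the stated size suffices. The first inequality also gives $\Delta\le a/2$.

Let $\phi(z)=z^2/(2a)$ for $|z|\le a$, and $\phi(z)=|z|-a/2$ otherwise. This function is convex and satisfies $0\le|z|-\phi(z)\le a/2$. Its derivative is bounded by one in absolute value and is $(1/a)$-Lipschitz.

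**The algorithm.** Start with $h_0=0$. In round $t=1,\dots,T$, run Select with $s_i=\phi'(y_i-h_{t-1}(x_i))$ to obtain $b_t$, and set
$$h_t=(1-\eta)h_{t-1}+\eta b_t .$$
Output $h=\min(h_T,1)$.

**Privacy.** Given the earlier outputs, the pair $(x_i,s_i)$ depends only on the $i$-th example. By Lemma 9 and composition, the algorithm is $(\epsilon'/2+\delta',\delta')$-DP. It is therefore $(\epsilon',\delta')$-DP.

**Accuracy.** Fix $f\in\mathcal F$ whose population loss is within $a$ of the infimum. Put $L(g)=\frac1m\sum_i\phi(y_i-g(x_i))$. With probability at least $1-\delta'$, every call to Select meets its guarantee for $f$.

All $h_t$ and $b_t$ take values in $[0,1/\kappa]$. Writing $\mathrm{corr}$ for the correlation in round $t$, smoothness gives
$$L(h_t)\le L(h_{t-1})-\eta\,\mathrm{corr}(b_t-h_{t-1})+\frac{\eta^2}{2a\kappa^2}.$$
Convexity gives $\mathrm{corr}(f-h_{t-1})\ge L(h_{t-1})-L(f)$. Combining these with Lemma 9,
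$$L(h_t)-L(f)\le(1-\eta)\big(L(h_{t-1})-L(f)\big)+\tfrac72a\eta .$$
Since $L(h_0)\le1$, we get $L(h_T)\le L(f)+\frac92a$. Clipping does not increase the absolute loss, so the empirical absolute loss of $h$ exceeds that of $f$ by at most $5a$.

By Lemma 2, the population loss of $h$ exceeds its empirical loss by at most $36a$, except with probability $\beta/5$. By Hoeffding's inequality, the empirical loss of $f$ exceeds its population loss by at most $a$, except with probability $\beta/5$. The total excess is at most $43a=\alpha$, with probability at least $1-\beta$. ∎

## B Section 5 details

We prove Lemma 13 for $r\ge2$. Fix $r$ and $n$, and let $q\to\infty$. Take $q$ points and $N=q^{2n+1}$ instances. Place each point in each instance independently with probability $\rho=q^{-2/(2r+1)}$.

**Thinness.** Let $L=4n(r+1)(2r+1)\le24r^2n$. The probability that some $r+1$ distinct instances share $L$ points is at most
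$$N^{r+1}(q\rho^{r+1})^L=q^{(r+1)(1-2n)}\longrightarrow0 .$$

**Counts.** A set $A$ of at most $2n$ points lies in $N\rho^{|A|}\ge q$ instances on average. By the Chernoff bound, the relative error exceeds $q^{-1/3}$ with probability at most $2\exp(-q^{1/3}/3)$. There are only polynomially many such sets. We may therefore fix a thin system in which, uniformly over them,
$$\nu(x\supset A)=(1+o(1))\rho^{|A|}.\tag{5}$$
Property 3 follows from (5) and $\rho\to0$.

**Design property.** Fix $1\le s\le r$, and write $|z|$ for the number of points in the intersection associated with $z\in\mathcal X^s$. By (5), a uniform $z$ contains $A$ with probability $(1+o(1))\rho^{s|A|}$. Moreover, $q\rho^s\ge q^{1/(2r+1)}\to\infty$.

The cases $|A|=1,2$ and Chebyshev's inequality show that $|z|=(1+o(1))q\rho^s$ with probability $1-o(1)$. Consequently, $j\le2n$ points drawn from $z$ are distinct with probability $1-o(1)$.

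An outcome $(\mathbf p,z)$ with these two properties has probabilities
$$N^{-s}|z|^{-j}\qquad\text{and}\qquad(1+o(1))\,q^{-j}N^{-s}\rho^{-sj}$$
in the two experiments of Definition 12. Their ratio tends uniformly to one on a set that has probability $1-o(1)$ in the first experiment. The distance between the experiments therefore tends to zero. ∎

## C Section 6 details

### C.1 Proof of Theorem 16, part 1

Let $1/\alpha$ be an integer. Choose $\gamma$ such that $d=\mathrm{sfat}_\gamma(\mathcal F)$ satisfies $2^{d+2}\gamma\le\alpha$.

At a fixed $x$, the class cannot take $2^{d+1}$ values with consecutive gaps at least $\gamma$. Otherwise binary search among them would give a $\gamma$-shattered tree of depth $d+1$. Hence, among any $2^{d+2}$ consecutive half-open intervals of length $\gamma$, one contains no value $f(x)$.

For each $x$ and each integer $i$, choose such an empty interval $I_{x,i}\subset[i\alpha,(i+1)\alpha)$. Define $g_f(x)=i\alpha$, where $i$ is the least index for which $I_{x,i}$ lies above $f(x)$. Then $|g_f(x)-f(x)|<\alpha$, and the values of $g_f$ lie in the finite set $\alpha\mathbb Z\cap[-1,1]$.

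Consider a tree shattered by $\{g_f\}$ in the Littlestone sense. At a node $x$ with labels $i\alpha<i'\alpha$, use the midpoint of $I_{x,i}$ as witness. The corresponding values of $f$ lie on opposite sides of that interval, so $\mathcal F$ $\gamma$-shatters the tree. Its depth is at most $d$. ∎

### C.2 Proof of Theorem 16, part 2

**The dimension bound.** Suppose distinct instances $(b,t)$ and $(b',t')$ are incident with $(a,s)$. Then $b\ne b'$, and
$$t_{il}-t'_{il}=a_i(b_l-b'_l)\quad\text{for }i\ne l .\tag{6}$$
If $b$ and $b'$ differ in at least two coordinates, (6) determines $a$, and hence $s$.

If they differ only in coordinate $j$, (6) determines every $a_i$ with $i\ne j$. It also determines the *line* of all incident instances whose first part agrees with $b$ outside coordinate $j$. On this line, $f_{a,s}$ varies by at most $2/N$. Any incident instance off the line determines the hypothesis.

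Take a $\gamma$-shattered tree of depth $T$. For each path, choose a hypothesis realizing it and record the following items, when they exist.

1. The first time an incident instance appears, and the value there to within $\gamma/8$.
2. The first time a different incident instance appears.
3. If these two instances determine only a line, the first time an incident instance off that line appears.
4. In that case, if $N<16/\gamma$, also the missing coordinate $a_j$.

The record and the instances seen so far determine each value along the path to within $\gamma/4$. Comparing with the witness determines the next edge. Thus the record determines the path, and
$$2^T\le(T+1)^3\,(8/\gamma+2)\max_{N<16/\gamma}2^{k_N}.$$
This gives $T=O(\psi(1/\gamma)\log(2/\gamma))$.

**The lower bound.** Fix $N$. Choose $a$ uniformly from $(\mathbb F\setminus\{0\})^N$ and $s$ uniformly. Define $\mathcal D_{a,s}$ as follows. Draw a uniform sign $y$. Draw the $b_i$ independently and uniformly subject to $\chi(a_ib_i)=y$. Choose the unique $t$ that makes the instance incident. This distribution is realized by $f_{a,s}$.

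Let $\mathcal G$ have pseudo-dimension at most $d$, and choose any $g_{a,s}\in\mathcal G$ for each hypothesis. Let $e_j$ be the overall mean of $g_{a,s}(b,t)$ when we instead require $\chi(a_ib_i)=1$ for $i\le j$ and $\chi(a_ib_i)=-1$ for $i>j$. Since $|y-g|=1-yg$,
$$\mathbb E_{a,s}\,\mathrm{loss}_{\mathcal D_{a,s}}(g_{a,s})=1-\sum_{j=1}^N\frac{e_j-e_{j-1}}2 .$$
The $j$-th summand equals $\mathbb E[\chi(a_jb_j)\,g_{a,s}(b,t)]$, where $b_j$ is now uniform and the other constraints remain.

Condition on $a_i,b_i$ and $s_{il}$ for all $i\ne j$, and on $t_{jl}$ for all $l\ne j$. Because each $s_{jl}$ is uniform, these variables are jointly independent of $(a_j,b_j)$. After conditioning, the incidence equations make the hypothesis a function of $a_j$ alone, and the instance a function of $b_j$ alone.

We thus have a family of functions of $b_j$, indexed by $a_j$, of pseudo-dimension at most $d$. By Lemma 1, it has an $N^{-2}$-cover $h_1,\dots,h_K$ under the uniform distribution, with $K\le C_dN^{2d}$. Parseval's identity bounds the conditional expectation by
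$$N^{-2}+\mathbb E_{a_j}\max_{\ell\le K}\big|\mathbb E_{b_j}\chi(a_jb_j)h_\ell(b_j)\big|\le N^{-2}+\sqrt{\frac{K}{2^{k_N}-1}} .$$
It follows that
$$\mathbb E_{a,s}\inf_{g\in\mathcal G}\mathrm{loss}_{\mathcal D_{a,s}}(g)\ge1-\frac1N-N\sqrt{\frac{C_dN^{2d}}{2^{k_N}-1}} .$$
Since $k_N/\log N\to\infty$, the right side tends to one for each fixed $d$, uniformly over $\mathcal G$. Averaging over a random $\mathcal G$ and then fixing $(a,s)$ excludes every accuracy $\alpha<1$. ∎
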